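# TRIO: Optimal Error Rates for Generative Model Evaluation Using Historical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The quality of a generative model is defined by expert "gold" labels but usually measured with noisy "silver" ones. Ruan et al. (2026) calibrate silver labelers on an earlier evaluation round. They prove that their estimator, HERO, has error $O_p(n^{-1/2}+N^{-1/2})$ with $n$ current and $N$ historical instances, provided that the labeler pool is fixed and a constant fraction of the history has gold labels. We remove these restrictions and determine the optimal error. Our method, TRIO, gives a confidence interval that is valid in finite samples for all labeler reliabilities. Under an explicit sample-size condition, its length is the shortest possible at every interior parameter value, up to a constant independent of the pool size, assignment rates and gold rate. For pools too large to calibrate we find a second minimax rate, attained by the same method. For example, suppose each instance receives three reasonably informative labels on average from $m$ labelers, and the number $G$ of gold labels exceeds a constant. Then the optimal error is of order $n^{-1/2}$ when $m\ll N$, and of order $\min\{1,\sqrt{m/(nG)}\}$ when $m\gg N$.

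## 1 Introduction

### 1.1 Motivation and Contribution

An organization that evaluates successive versions of a generative model tends to reuse its labelers. An earlier round, part of which was audited by experts, can therefore calibrate a new round that has no expert labels. Ruan et al. [1] formalize this idea in the Dawid–Skene model [2]. Their main rate guarantee (Theorem 1 of [1]) is

$$\hat\mu_{\text{HERO-1}}-\mu=O_p(n^{-1/2})+O_p(N^{-1/2}),$$

where $\mu$ is the current gold-label mean. The labelers are fixed, their assignment probabilities are bounded below, and so is the audited fraction of the history.

These conditions hold constant the quantities that an evaluator must budget for. The theorem does not say how many gold labels are needed, what weak labelers cost, or how large the pool may be. HERO's initialization is undefined as soon as one labeler has scored no audited instance. We answer these questions with TRIO, a method that compresses the pool into three composite labelers. Our contributions are as follows.

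- We prove a finite-sample error bound, explicit in all sample sizes and labeler strengths, and give a confidence interval of that length (Theorem 1). The bound recovers HERO's rate in HERO's regime. It also allows a bounded number of gold labels and a pool of size proportional to $N$.
- We prove a matching lower bound at each interior parameter value (Theorem 2). No logarithmic factor is lost.
- We determine the minimax rate on both sides of a threshold in the pool size (Theorem 3). Beyond the threshold, $\mu$ can remain estimable even though almost no labeler is ever observed.

Appendix B discusses earlier work and the origins of our tools.

### 1.2 Target Parameter and Tasks

The target is $\mu=\mathbb E[Y]$, where $Y\in\{0,1\}$ is the gold outcome of a current instance. Depending on the task, $\mu$ is a defect rate, a safety violation rate, or a side-by-side win rate. The historical mean is $\tilde\mu$, and $\Delta=\mu-\tilde\mu$ is the drift between rounds.

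## 2 Sources of Error in Model Evaluation

Labeler $j$ has sensitivity $\alpha_j$ and specificity $\beta_j$. It scores a current instance with probability $\pi_j$ and a historical one with probability $\tilde\pi_j$. Put

$$d_j=\alpha_j+\beta_j-1,\qquad p_j=\min(\pi_j,\tilde\pi_j),\qquad w_j=p_jd_j^2 .$$

For the analysis only, number the labelers so that $w_1\ge\dots\ge w_m$. For $k=1,2,3$ define

$$S_k=\sum_{j\ge k}w_j,\qquad s_k=\min(1,S_k).$$

Thus $S_k$ is the signal per instance that remains after removing the $k-1$ most useful labelers. With $G$ gold labels and $n\le N$, the rate $r$ studied in this paper is given by

$$r^2=\frac1{ns_1}+\frac{\Delta^2}{Gs_1+s_2\min(Ns_1,H)}+\frac1{G+s_1s_2H},\qquad H=n\Delta^2+Ns_3. \tag{1}$$

The first term would be present even with known reliabilities. The second is the cost of converting a change in silver scores into a change in the gold mean. The third is the cost of locating the historical baseline $\tilde\mu$.

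Without gold, two labelers cannot calibrate each other, and a third view of the truth is needed. The quantity $H$ measures that view. It comes either from the rest of the pool, through $Ns_3$, or from the contrast between rounds, through $n\Delta^2$.

## 3 Method: Evaluation with Three Composite Labelers (TRIO)

TRIO uses half of the data to construct composite labelers. It uses the other half to find all values of $\mu$ compatible with their first three moments. It does not need to know $s_1,s_2,s_3$ or $\Delta$.

### 3.1 Historical and Current Data

Write $A_j$ for the indicator that labeler $j$ scores an instance, and $Z_j\in\{0,1\}$ for the score. Gold labels are observed on $G$ randomly chosen historical instances and nowhere else. Encode a current instance as the vector $x\in\mathbb R^m$ with

$$x_j=\sqrt{p_j}\,A_jZ_j/\pi_j .$$

Encode a historical instance in the same way, with $\tilde\pi_j$ in the denominator. In both rounds the coordinates of $x$ are independent given $Y$, and

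$$\mathbb E[x\mid Y]=b+\phi Y,\qquad \operatorname{Var}(x_j\mid Y)\le1, \tag{2}$$

where $b_j=\sqrt{p_j}(1-\beta_j)$ and $\phi_j=\sqrt{p_j}\,d_j$. Note that $\|\phi\|^2=S_1\le m$. Put $\nu=\tilde\mu(1-\tilde\mu)$.

Split each round as evenly as possible into a *pilot* half and a *test* half, also dividing the gold instances as evenly as possible.

### 3.2 TRIO Step 1: Constructing Composite Labelers

A *panel* is a triple $(v_1,v_2,v_3)$ of vectors in $\mathbb R^m$ with disjoint supports and norms at most one. Its composite labelers $\langle v_a,x\rangle$ are independent given $Y$, with slopes $h_a=\langle v_a,\phi\rangle$. We build five panels from the pilot data.

Let $u$ be the average of $Y(x-x')$ over disjoint pairs $(x,Y),(x',Y')$ of gold instances. Let $u'$ be the average of $x-\tilde x$ over disjoint pairs consisting of a current and a historical instance. Use the convention $0/\|0\|=0$.

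- **P1** is $(u/\|u\|,0,0)$.
- **P2** is $(u'/\|u'\|,0,0)$.
- **P3** sorts the coordinates of $u'$ by decreasing absolute value. Its first two vectors are the normalized restrictions of $u'$ to the odd and even positions, and its third is zero.

The remaining panels use agreement between labelers. They are set to zero if $N<4m$. Otherwise, pair up the historical instances and divide the pairs evenly into $m$ groups. Let $\hat\Gamma(v,v')$ be a median of the group averages of

$$\tfrac12\langle v,x-x'\rangle\langle v',x-x'\rangle .$$

For each nonempty $J\subseteq\{1,\dots,m\}$, fix a $1/2$-net of the unit sphere of $\mathbb R^J$ with at most $5^{|J|}$ points. Let $\mathcal N$ consist of these points and zero, so that $|\mathcal N|\le6^m$. Among panels with vectors in $\mathcal N$:

- **P4** maximizes $|\hat\Gamma(v_1,v_2)|$, with $v_3=0$.
- **P5** maximizes $|\hat\Gamma(v_1,v_2)\hat\Gamma(v_1,v_3)|$.

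### 3.3 TRIO Step 2: Inverting the Moment Conditions

Fix a panel. For a block of four test instances indexed by $0,1,2,3$, put $V_a=\langle v_a,x^{(0)}-x^{(a)}\rangle$. Average each statistic in Table 1 over disjoint blocks of the indicated type. In the third row, average over disjoint pairs instead. This gives 14 averages.

**Table 1.** Moment conditions.

| Instances | Statistic | Expectation | Size $M$ |
|---|---|---|---|
| gold | $Y^{(0)}$ | $\tilde\mu$ | $G$ |
| gold | $Y^{(0)}V_a$ | $\nu h_a$ | $G$ |
| one from each round | $\langle v_a,x-\tilde x\rangle$ | $\Delta h_a$ | $n$ |
| historical | $V_aV_b,\ a<b$ | $\nu h_ah_b$ | $N$ |
| current | $V_aV_b,\ a<b$ | $\mu(1-\mu)h_ah_b$ | $n$ |
| historical | $V_1V_2V_3$ | $\nu(1-2\tilde\mu)h_1h_2h_3$ | $N$ |

Given an error probability $\delta$, set $t=\lceil250\delta^{-1/2}\rceil$. A candidate $(\mu',\tilde\mu',h')\in[0,1]^2\times\mathbb R^3$ *passes* if each average differs from the expectation implied by the candidate by at most

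$$tM^{-1/2}\prod_a\max(1,|h'_a|). \tag{3}$$

The product runs over the composite labelers appearing in that statistic.

For each panel, take the smallest closed interval containing all passing values of $\mu'$. The TRIO interval $I$ is the intersection of the five intervals. Let $T_0$ be the average in the first row of Table 1. The estimate $\hat\mu$ is the point of $I$ nearest to $T_0$, or $T_0$ itself if $I$ is empty.

### 3.4 Theoretical Guarantees

The formal statements and proofs are in Appendix A. The constants depend only on $\delta$ and on the constant $c$ in the assumptions there.

**Validity and accuracy (Theorem 1).** The interval always has coverage at least $1-\delta$. If $Gs_1\ge C$ and $Gs_1+Ns_1s_3\ge Cm$, then with probability at least $1-\delta$ its length is at most $Cr$.

**Pointwise optimality (Theorem 2).** Suppose that assignment rates are comparable between rounds. At each interior parameter value with $Gs_1\ge1$, every valid interval has length at least $\min(1,r)/C$ with probability at least $1-3\delta$.

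**Large pools (Theorem 3).** Consider all pools with $S_3\ge s$, and suppose $Gs\ge C$. Up to constants and truncation at one, the squared minimax error is

$$\frac1{ns}+\frac1{Gs+Ns^2}+
\begin{cases}\dfrac1{G+Ns^3},& Ns^2\ge Cm,\\[2ex] \dfrac{m}{nGs^2},& Ns^2\le m/C.\end{cases}$$

TRIO attains both rates. If $Gs\le1/C$, every estimator has worst-case error of constant order.

## 4 Results in Representative Designs

**Recovering HERO's rate.** In the regime of [1], $m$ is fixed and $G$ is of order $N$. Some labeler must also be informative, since otherwise $\mu$ is not identified. Then (1) gives $r^2\asymp1/n$ for $n\le N$. If $n>N$, discarding the surplus current instances gives $1/N$.

To obtain an $O_p$ statement for a single estimator, note that the panels do not depend on $\delta$ and that $I$ increases with $t$. It therefore suffices to choose a point of $I$ for the least positive integer $t$ at which $I$ is nonempty. In this fixed regime the assignment probabilities need not be known either: one can keep only the constant fraction of instances scored by every labeler.

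**Beyond that regime.** Table 2 assumes only that $G$ exceeds a constant. Its first three rows concern a fixed pool and follow from Theorems 1 and 2. Its last two rows take $\pi_j=\tilde\pi_j=3/m$ and $S_3\ge1/4$, and follow from Theorem 3.

**Table 2.** Optimal squared error, up to constants.

| Design | Squared error |
|---|---|
| One informative labeler | $1/n+1/G$ |
| Two informative labelers | $1/n+1/(G+n\Delta^2)$ |
| Three or more informative labelers | $1/n$ |
| Growing pool, $m\le N/C$ | $1/n$ |
| Growing pool, $m\ge CN$ | $\min\{1,m/(nG)\}$ |

In the fourth row, HERO's rate survives with a bounded number of gold labels and a bounded expected workload per labeler. As $m$ passes through the order of $N$, the squared error rises by a factor of order $N/G$. Consistency remains possible exactly when $m=o(nG)$.

*Limitations.* The rates hold up to constants, which we have not optimized, and we report no experiments. We do not resolve the constant-factor window between the two regimes of Theorem 3. Panels P4 and P5 require a search exponential in $m$, although the rate for $Ns^2\le m/C$ uses only P1–P3. We assume independent assignments with known probabilities. The lower bounds in Theorem 3(i) and (iii) use labelers who may be worse than chance, as the model of [1] permits. HERO's separate variance reduction through covariates is not studied here.

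## Appendix A: Theoretical Guarantees of TRIO

Lemma 1 shows that the true parameter passes the moment tests. Lemma 2 bounds the error of a given panel, and Lemma 3 shows that Step 1 finds good panels. Together they give Theorem 1. Lemma 4 compares silver-label distributions through their moments and leads to Theorem 2. Theorem 3 treats large pools.

Fix $c,\delta\in(0,1/10]$. The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide factors depending only on $c$ and $\delta$. The thresholds $C_0,C_1,C\ge1$ also depend only on these numbers and are chosen sufficiently large, in that order.

**Assumption 1 (Design).** *The sample sizes satisfy $8\le n\le N$ and $8\le G\le N$. The assignment indicators are mutually independent, independent of all labels, and have known means $\pi_j,\tilde\pi_j>0$. The gold subset is chosen independently of all these variables, and we condition on it.*

**Assumption 2 (Labeler model).** *Instances are independent. Gold outcomes are Bernoulli with mean $\mu\in[0,1]$ in the current round and $\tilde\mu\in[c,1-c]$ in the historical round. In both rounds the silver labels are independent given the gold outcome, with $P(Z_j=1\mid Y=1)=\alpha_j$ and $P(Z_j=0\mid Y=0)=\beta_j$.*

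Write $\theta=(\mu,\tilde\mu,\alpha,\beta)$, and let $P_\theta$ be the law of all observed data. For a panel, put $\lambda_a=\max(1,|h_a|)$, and let $\sigma_1\ge\sigma_2\ge\sigma_3$ be the sorted values of $\min(1,h_a^2)$.

Let $r(\sigma_1,\sigma_2,\sigma_3)$ denote the rate (1) with each $s_k$ replaced by $\sigma_k$, including inside $H$. It is nonincreasing in each argument. Multiplying all arguments by $a\in(0,1]$ increases it by at most a factor $a^{-3/2}$.

**Lemma 1 (The true parameter passes).** *Under Assumptions 1 and 2, with probability at least $1-\delta/2$, the true value $(\mu,\tilde\mu,h)$ passes for each of the five panels.*

*Proof.* Condition on the pilot data. Given the gold outcomes of a block, $V_1,V_2,V_3$ are independent. By (2), $V_a$ has conditional mean $h_a(Y^{(0)}-Y^{(a)})$ and conditional second moment at most $2+h_a^2\le3\lambda_a^2$. Hence

$$\mathbb E\prod_{a\in J}V_a=\mathbb E(Y-\mathbb EY)^{|J|}\prod_{a\in J}h_a,$$

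and $\mathbb E[Y^{(0)}V_a]=\nu h_a$ on gold blocks. The third row of Table 1 follows directly from (2), with the same second-moment bound.

Each statistic thus has the stated expectation and variance at most $27\prod_a\lambda_a^2$. Each average has at least $\lfloor M/8\rfloor\ge M/16$ independent terms. Chebyshev's inequality and a union bound over the 70 averages give failure probability at most $70\cdot27\cdot16/t^2<\delta/2$. ∎

**Lemma 2 (Accuracy of one panel).** *Suppose that the true value passes for a panel with $G\sigma_1\ge C_0$. Then every passing candidate satisfies $|\mu'-\mu|\lesssim r(\sigma_1,\sigma_2,\sigma_3)$.*

*Proof.* The expectations in Table 1 are symmetric in the three composite labelers, so we may assume $\sigma_a=\min(1,h_a^2)$. In this proof $H=n\Delta^2+N\sigma_3\le2N$. Primes denote candidate values. We write $e(Q)=|Q'-Q|$ and call $e(Q)/|Q|$ the relative error of $Q$. Hidden constants do not depend on $C_0$.

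*Normalization.* The first row of Table 1 gives $e(\tilde\mu)\le2t/\sqrt G$. Since $G\ge C_0$, this implies $\nu'\ge c/4$. The second row gives

$$\nu'|h_a'|\le\nu|h_a|+t(\lambda_a+\lambda'_a)/\sqrt G .$$

If $|h'_a|>1$, absorb the term in $\lambda_a'$ into the left side. In either case $\lambda'_a\lesssim\lambda_a$. Define

$$f_a=\frac{\sqrt\nu\,h_a}{\lambda_a},\qquad f_a'=\frac{\sqrt{\nu'}\,h_a'}{\lambda_a},\qquad z=\frac\Delta{\sqrt\nu},\qquad \gamma=\frac{1-2\tilde\mu}{\sqrt\nu},$$

and define $z',\gamma'$ from the candidate in the same way. All these quantities are $O(1)$. Moreover $f_a^2\asymp\sigma_a$ and $|z|\asymp|\Delta|$.

After division by the relevant factors $\lambda_a$, the six expectations become

$$\tilde\mu,\quad \sqrt\nu f_a,\quad zf_a,\quad f_af_b,\quad (1+\gamma z-z^2)f_af_b,\quad \gamma f_1f_2f_3 .$$

Each has error $O(M^{-1/2})$, with $M$ as in Table 1. Using $n\le N$ and the identity

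$$\gamma zf_1f_2=(1+\gamma z-z^2)f_1f_2-f_1f_2+(zf_1)(zf_2),$$

we obtain

$$\begin{aligned}
e(\gamma),\ e(f_a)&\lesssim G^{-1/2},\\
e(f_af_b),\ e(\gamma f_1f_2f_3)&\lesssim N^{-1/2},\\
e(zf_a),\ e(\gamma zf_1f_2)&\lesssim n^{-1/2}.
\end{aligned} \tag{4}$$

Set $(g,L)=(f_3,N)$ if $N\sigma_3\ge n\Delta^2$, and $(g,L)=(z,n)$ otherwise. In both cases

$$Lg^2\asymp H,\qquad e(f_1g),\ e(f_2g),\ e(\gamma f_1f_2g)\lesssim L^{-1/2}. \tag{5}$$

*The scale.* Put $B=\sigma_2\min(N\sigma_1,H)$. We claim that

$$|f_1'/f_1-1|\lesssim(G\sigma_1+B)^{-1/2}. \tag{6}$$

By (4), the left side is $O((G\sigma_1)^{-1/2})$. This shows that $f_1'/f_1\in[1/2,2]$, and it proves (6) when $B\le G\sigma_1$.

Suppose instead that $B>G\sigma_1\ge C_0$. By (4) and (5), each of $f_1f_2$, $f_1g$ and $f_2g$ has relative error $O(B^{-1/2})$, which is less than $1/2$. Therefore

$$f_1^2=\frac{(f_1f_2)(f_1g)}{f_2g}$$

also has relative error $O(B^{-1/2})$. Since $f_1'/f_1>0$, (6) follows.

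*The drift.* We have $|f_1'|e(z)\le e(zf_1)+|z|e(f_1)$. Thus

$$e(z)\lesssim(n\sigma_1)^{-1/2}+|\Delta|(G\sigma_1+B)^{-1/2}. \tag{7}$$

*The baseline.* Put $B_*=\sigma_1\sigma_2H$, and note that $B_*\le2B$. We claim that

$$e(\gamma)\lesssim(G+B_*)^{-1/2}. \tag{8}$$

If $B_*\le G$, this is (4). Otherwise $B_*>C_0$. By (5) and (6), the product $Q=f_1(f_2g)$ has relative error $O(B_*^{-1/2})$, so $|Q'|\ge|Q|/2$. Since $LQ^2\asymp B_*$,

$$|Q'|e(\gamma)\le e(\gamma Q)+|\gamma|e(Q)\lesssim|Q|B_*^{-1/2},$$

which proves (8).

Finally, $d\gamma/d\tilde\mu=-1/(2\nu^{3/2})\le-4$, so $e(\tilde\mu)\le e(\gamma)$. The identity $\mu=\tilde\mu+\sqrt\nu z$ now gives $e(\mu)\lesssim e(\gamma)+e(z)$. Combine (7) and (8). ∎

**Lemma 3 (Quality of the selected panels).** *Under Assumptions 1 and 2, the following hold simultaneously with probability at least $1-\delta/2$.*

1. *If $Gs_1\ge C_1$, then P1 has $\sigma_1\gtrsim s_1\min(1,Gs_1/m)$.*
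2. *If $n\Delta^2s_1\ge C_1$, then P2 has $\sigma_1\gtrsim s_1\min(1,n\Delta^2s_1/m)$.*
3. *If $n\Delta^2s_2\ge C_1m$, then P3 has $\sigma_1\ge\sigma_2\gtrsim s_2$.*
4. *If $Ns_1s_2\ge C_1m$, then P4 has $\sigma_k\gtrsim s_k$ for $k=1,2$.*
5. *If $Ns_1s_3\ge C_1m$, then P5 has $\sigma_k\gtrsim s_k$ for $k=1,2,3$.*

*Proof.* We may assume $s_1>0$.

*Parts 1–3.* Each of $u,u'$ has the form $a\phi+\zeta$, with $(a,M)=(\nu,G)$ and $(\Delta,n)$ respectively. By (2), $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^\top\preceq8(2\,\mathrm{Id}+\phi\phi^\top)/M$. By Markov's inequality, with probability at least $1-\delta/4$ both error vectors satisfy

$$\|\zeta\|^2\lesssim m/M,\qquad \langle\zeta,\phi\rangle^2\lesssim S_1^2/(Ms_1).$$

If $Ma^2s_1$ is sufficiently large, then $|\langle a\phi+\zeta,\phi\rangle|\ge|a|S_1/2$. The normalized vector therefore has

$$h_1^2\gtrsim\frac{a^2S_1^2}{a^2S_1+m/M}\gtrsim S_1\min(1,Ma^2S_1/m).$$

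This proves parts 1 and 2.

After its largest coordinate is deleted, $u'$ has norm at least $|\Delta|\sqrt{S_2}-\|\zeta\|$. Each of the two restrictions defining P3 has at least $1/\sqrt2$ times that norm. Hence, for $a=1,2$,

$$|\Delta h_a|\ge|\Delta|\sqrt{S_2/2}-2\|\zeta\|.$$

This proves part 3.

*Parts 4 and 5.* We may assume $N\ge4m$. Put $\Lambda=\max(1,S_1)$. For disjointly supported $v,v'\in\mathcal N$, each group average defining $\hat\Gamma(v,v')$ has mean $\nu\langle v,\phi\rangle\langle v',\phi\rangle$ and variance $O(\Lambda^2m/N)$.

Choose $E\asymp\Lambda\sqrt{m/N}$ so that each such average deviates by more than $E$ with probability at most $q=(\delta/288)^2$. A median deviates by more than $E$ only if at least half of the groups do, which has probability at most $2^mq^{m/2}$. There are at most $36^m$ pairs $(v,v')$. Thus all medians are accurate to within $E$, except with probability $(72\sqrt q)^m\le\delta/4$.

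We use three deterministic facts.

(a) For $k\le3$ we have $\Lambda s_k\le3S_k$. This is immediate if $S_1\le3$. Otherwise, $w_j\le1$ gives $S_k\ge S_1-2\ge S_1/3$.

(b) In any panel, the $k$th largest $h_a^2$ is at most $S_k$. Indeed, among $k$ disjoint supports, one avoids labelers $1,\dots,k-1$.

(c) Some panel from $\mathcal N$ has $h_a\ge\sqrt{S_a}/2$ for all $a$. To see this, let $J_a=\{a,a+3,\dots\}$. The restriction $\phi_{J_a}$ has squared norm at least $S_a/3$. A unit vector within distance $1/2$ of its direction has inner product at least $\frac78\|\phi_{J_a}\|$ with it. If $S_a=0$, use the zero vector.

Under the hypothesis of part 4, fact (a) gives $E\le\varepsilon\sqrt{S_1S_2}$ with $\varepsilon=O(C_1^{-1/2})$. By (c), P4 satisfies

$$\nu|h_1h_2|\ge(\nu/4-2\varepsilon)\sqrt{S_1S_2}.$$

So $h_1^2h_2^2\gtrsim S_1S_2$. By (b), the larger factor is of order $S_1$ and the smaller is of order $S_2$.

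Under the hypothesis of part 5, we have $E\le\varepsilon\sqrt{S_1S_3}$. By (b), every $|\nu h_ah_b|$ with $a\ne b$ is at most $\sqrt{S_1S_2}$. The objective of P5 is therefore uniformly within

$$2E\sqrt{S_1S_2}+E^2\le3\varepsilon S_1\sqrt{S_2S_3}$$

of $\nu^2h_1^2|h_2h_3|$. By (c), its maximizer satisfies $h_1^2|h_2h_3|\gtrsim S_1\sqrt{S_2S_3}$. Since $h_1^2\le S_1$, we get $h_1^2h_2^2h_3^2\gtrsim S_1S_2S_3$. By (b), the $k$th largest factor is of order $S_k$ for each $k$. ∎

**Theorem 1 (Coverage and estimation rate).** *Under Assumptions 1 and 2, $P_\theta(\mu\in I)\ge1-\delta$. If also*

$$Gs_1\ge C\qquad\text{and}\qquad Gs_1+Ns_1s_3\ge Cm, \tag{9}$$

*then, with probability at least $1-\delta$,*

$$|\hat\mu-\mu|\le\operatorname{length}(I)\le Cr .$$

*Proof.* Coverage follows from Lemma 1. Work on the events of Lemmas 1 and 3. Since $I$ is contained in the interval of each panel, it suffices to apply Lemma 2 to one panel. In each case below, $\sigma_1\gtrsim s_1$, so (9) ensures $G\sigma_1\ge C_0$.

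If $Ns_1s_3\ge C_1m$, then P5 gives $\operatorname{length}(I)\lesssim r$.

Otherwise, taking $C\ge2C_1$ in (9) gives $Gs_1\ge C_1m>Ns_1s_3$. Consequently $Ns_2s_3\le Gs_1$ and $Ns_1s_2s_3\le G$, so $r(s_1,s_2,0)\lesssim r$. If $Ns_1s_2\ge C_1m$, then P4 gives the result.

In the remaining case $Ns_1s_2\le Gs_1$, and hence $s_1s_2H\le2G$. Thus $r(s_1,0,0)\lesssim r$. Since $Gs_1\ge m$, P1 gives the result. ∎

The upper bound permits any shift in assignment rates. The lower bounds require the two rounds to be comparable.

**Assumption 3 (Comparable rounds).** *For every $j$, $p_j\ge c\max(\pi_j,\tilde\pi_j)$.*

**Lemma 4 (Moment comparison).** *Suppose Assumptions 1 and 3 hold and $S_1\le3$. Let $P,P'$ be two laws of the assignments and observed silver labels of one instance, with the same assignment probabilities.*

*Under $P$, the labels are independent Bernoulli$(q_j+d_jU)$ given a variable $U$, where $\mathbb EU=0$, $|U|\le1$ and $q_j+d_jU\in[c,1-c]$. Under $P'$, they are independent Bernoulli$(q_j+d_jU'_j)$ given a bounded vector $(U'_j)$. Put*

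$$D_J=\mathbb E\prod_{j\in J}U'_j-\mathbb EU^{|J|},\qquad w_J=\prod_{j\in J}w_j .$$

*Then, for a constant $K$ depending only on $c$,*

$$\mathrm{KL}(P'\|P)\le\sum_{J\ne\emptyset}K^{|J|}w_JD_J^2 .$$

*Proof.* Condition on the set $\mathcal A$ of assigned labelers. Let $P_0$ be the product of the Bernoulli$(q_j)$ laws on $\mathcal A$. Note that $q_j\in[c,1-c]$, since $\mathbb EU=0$. Put

$$a_j=\frac{d_j(Z_j-q_j)}{q_j(1-q_j)} .$$

The density of $P$ relative to $P_0$ is $\mathbb E_U\prod_{j\in\mathcal A}(1+a_jU)$. Each factor is at least $c$, and $|a_j|\le|d_j|/c$. For $1+y\ge c$ we have $\log(1+y)\ge y-y^2/c$. By Jensen's inequality and $\mathbb EU=0$, the density is at least $\exp(-\kappa\sum_{j\in\mathcal A}d_j^2)$, where $\kappa=c^{-3}$.

The difference of the two densities is $\sum_{\emptyset\ne J\subseteq\mathcal A}D_J\prod_{j\in J}a_j$. These products are orthogonal under $P_0$, and $\mathbb E_0a_j^2\le2d_j^2/c$. The conditional $\chi^2$ divergence, and hence the conditional KL divergence, is at most

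$$\exp\Big(\kappa\sum_{j\in\mathcal A}d_j^2\Big)\sum_{\emptyset\ne J\subseteq\mathcal A}D_J^2\prod_{j\in J}\frac{2d_j^2}c .$$

Average each term over the independent assignments, whose probabilities are at most $p_j/c$. An index $j\in J$ contributes a factor at most $2e^\kappa w_j/c^2$. An index $j\notin J$ contributes at most $1+e^\kappa w_j/c$. The product of the latter factors is at most $\exp(3e^\kappa/c)$. ∎

**Theorem 2 (Optimality at each parameter value).** *Suppose Assumptions 1–3 hold, all coordinates of $\theta$ lie in $[c,1-c]$, and $Gs_1\ge1$. There is a parameter $\theta'$, within $c/2$ of $\theta$ in each coordinate and with $w_j/2\le w_j'\le2w_j$ for all $j$, such that*

$$\mathrm{TV}(P_\theta,P_{\theta'})\le\delta,\qquad |\mu'-\mu|\ge\min(1,r)/C .$$

*Consequently, any interval with coverage $1-\delta$ at both parameters has length at least $\min(1,r)/C$ with $P_\theta$-probability at least $1-3\delta$. At one of the two parameters, any estimator has error at least $\min(1,r)/(2C)$ with probability at least $(1-\delta)/2$.*

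*Proof.* If $S_1>3$, then $s_1=s_2=s_3=1$ and $r^2\le3/n$. Change only $\mu$, by a small multiple of $n^{-1/2}$. Even if all current gold outcomes were revealed, the KL divergence would be $O(n(\mu'-\mu)^2)$. Pinsker's inequality settles this case.

Now assume $S_1\le3$. Put $\tilde q_j=1-\beta_j+d_j\tilde\mu$. Define $\theta'$ by

$$P_{\theta'}(Z_j=1\mid Y=y)=\tilde q_j+\tau_jd_j(y-\tilde\mu'),\qquad \mu'=\tilde\mu'+\Delta',$$

using one of the following four choices.

| Case | $\tilde\mu'$ | $\tau_1$ | $\tau_j,\ j\ge2$ | $\Delta'$ | $B$ |
|---|---|---|---|---|---|
| I | $\tilde\mu$ | $1$ | $1$ | $\Delta+\varepsilon$ | $ns_1$ |
| II | $\tilde\mu$ | $1+\varepsilon$ | $\tau_1$ | $\Delta/\tau_1$ | $Gs_1+Ns_1s_2$ |
| III | $\tilde\mu$ | $1+\varepsilon$ | $1/\tau_1$ | $\Delta/\tau_1$ | $Gs_1+s_2H$ |
| IV | $\tilde\mu+\varepsilon$ | $\sqrt{\nu/\nu'}$ | $\tau_1$ | $\Delta/\tau_1$ | $G+s_1s_2H$ |

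For $\varepsilon>0$ below a constant depending on $c$, each $\theta'$ lies in the required neighborhood. The displacement $|\mu'-\mu|$ equals $\varepsilon$ in case I and is of order $\varepsilon|\Delta|$ in cases II and III. In case IV it is of order $\varepsilon$, because the second derivative in $\varepsilon$ is bounded and

$$\frac{d\mu'}{d\varepsilon}\Big|_{\varepsilon=0}=1+\frac{\Delta(1-2\tilde\mu)}{2\nu}=\frac12\Big(\frac\mu{\tilde\mu}+\frac{1-\mu}{1-\tilde\mu}\Big)\ge\frac12 .$$

We show that in each case

$$\mathrm{KL}(P_{\theta'}\|P_\theta)\lesssim\varepsilon^2B. \tag{10}$$

*Gold instances.* Each conditional label probability moves by $O(\varepsilon|d_j|)$. By the chain rule, the gold instances contribute $O(G(\tilde\mu'-\tilde\mu)^2+G\varepsilon^2s_1)$. In case I they contribute zero. These contributions satisfy (10).

*Other instances.* Apply Lemma 4, with $Y,Y'$ distributed as the gold outcome of the relevant round under $\theta,\theta'$. For a historical instance, take

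$$q_j=\tilde q_j,\qquad U=Y-\tilde\mu,\qquad U_j'=\tau_j(Y'-\tilde\mu').$$

For a current instance, take

$$q_j=\tilde q_j+d_j\Delta,\qquad U=Y-\mu,\qquad U'_j=\tau_j(Y'-\tilde\mu')-\Delta .$$

In both rounds, the values and probabilities of these two-point variables move by $O(\varepsilon)$. Hence $|D_J|\le K_1^{|J|}\varepsilon$ for a constant $K_1$. For any constant $K_2$ and $k\le3$, splitting off the $k$ smallest indices of $J$ gives

$$\sum_{|J|\ge k}K_2^{|J|}w_J\le K_2^kS_1\cdots S_k\prod_j(1+K_2w_j)\lesssim s_1\cdots s_k. \tag{11}$$

In case I only the current round changes, and (11) with $k=1$ proves (10).

In the other cases, the historical differences for $j\ne l$ are

$$D_{\{j\}}=0,\qquad D_{\{j,l\}}=\tau_j\tau_l\nu'-\nu .$$

For the current round, $D_{\{j\}}=\tau_j\Delta'-\Delta=O(\varepsilon|\Delta|)$. Using $\mu(1-\mu)=\nu+\Delta(1-2\tilde\mu-\Delta)$ and its primed version, we also get

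$$\begin{aligned}
D_{\{j,l\}}&=\tau_j\tau_l\mu'(1-\mu')-\mu(1-\mu)+D_{\{j\}}D_{\{l\}}\\
&=\tau_j\tau_l\nu'-\nu+O(\varepsilon|\Delta|).
\end{aligned}$$

Summed over instances, these last remainders contribute $O(\varepsilon^2n\Delta^2s_1s_2)$. By (11), sets of size at least three contribute $O(\varepsilon^2Ns_1s_2s_3)$. Together these amount to $O(\varepsilon^2s_1s_2H)$, which is $O(\varepsilon^2B)$ in all three cases. The remaining terms are as follows.

- In case II, the singleton differences vanish, and the pairs contribute $O(\varepsilon^2Ns_1s_2)$.
- In case III, only current singletons other than $\{1\}$ and pairs avoiding labeler 1 remain. They contribute $O(\varepsilon^2n\Delta^2s_2+\varepsilon^2Ns_2s_3)=O(\varepsilon^2s_2H)$.
- In case IV, both $\tau_j\Delta'-\Delta$ and $\tau_j\tau_l\nu'-\nu$ vanish, so nothing remains.

This proves (10).

Take $\varepsilon$ to be a sufficiently small multiple of $\min(1,B^{-1/2})$. Pinsker's inequality gives $\mathrm{TV}\le\delta$. Since $Gs_1\ge1$, we have $B\ge1$ in cases II–IV. Comparison with (1) shows that the largest of the four displacements is $\gtrsim\min(1,r)$.

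An interval that is valid at both parameters contains both $\mu$ and $\mu'$ with $P_\theta$-probability at least $1-3\delta$. The statement about estimators is Le Cam's two-point bound. ∎

For the last theorem, let $\Theta(s)$ be the set of parameters allowed by Assumption 2 for which $S_3\ge s$. Define the minimax error

$$\mathcal R=\inf\Big\{R:\ \text{some estimator }T\text{ has }\sup_{\theta\in\Theta(s)}P_\theta(|T-\mu|>R)\le\delta\Big\}.$$

**Theorem 3 (Minimax rates for small and large pools).** *Suppose Assumptions 1–3 hold, $m\ge3$, and $0<s\le\min\{1,(m-2)\min_jp_j/4\}$. Put*

$$R_0^2=\frac1{ns}+\frac1{Gs+Ns^2}.$$

*(i) If $Gs\le1/C$, then $\mathcal R\ge1/4$.*

*(ii) If $Gs\ge C$ and $Ns^2\ge Cm$, then*

$$\mathcal R^2\asymp\min\Big\{1,\ R_0^2+\frac1{G+Ns^3}\Big\}.$$

*(iii) If $Gs\ge C$ and $Ns^2\le m/C$, then*

$$\mathcal R^2\asymp\min\Big\{1,\ R_0^2+\frac m{nGs^2}\Big\}.$$

*TRIO attains the rates in (ii) and (iii) without knowledge of $s$.*

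*Proof.* **Upper bounds.** The error is always at most one. In (ii), Theorem 1 applies, and $r^2\le r(s,s,s)^2\le R_0^2+1/(G+Ns^3)$.

For (iii), put $R^2=R_0^2+m/(nGs^2)$. Since $ns^2\le m$, we have $1/G\le R^2$. Work on the events of Lemmas 1 and 3. Projection onto an interval containing $\mu$ cannot increase the distance to $\mu$, so

$$|\hat\mu-\mu|\le|T_0-\mu|\le|\Delta|+t/\sqrt G .$$

We may therefore assume $\Delta^2\ge KR^2$ for a large constant $K$. Then $n\Delta^2s\ge K$ and $Gn\Delta^2s^2/m\ge K$. By Lemma 3, one of P1 and P2 has

$$\sigma_1\gtrsim s\min\{1,(G+n\Delta^2)s/m\}.$$

In particular $G\sigma_1\gtrsim\min(Gs,K)$, so Lemma 2 applies. It gives

$$\operatorname{length}(I)^2\lesssim\frac{G+n\Delta^2}{nG\sigma_1}+\frac1G\lesssim\frac1{ns}+\frac{\Delta^2}{Gs}+\frac m{nGs^2}+\frac1G .$$

If $n\Delta^2s\le C_1m$, the right side is $O(R^2)$. Otherwise P3 has $\sigma_1,\sigma_2\gtrsim s$, and Lemma 2 gives

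$$\operatorname{length}(I)^2\lesssim r(s,s,0)^2\le\frac2{ns}+\frac1{Gs+Ns^2}+\frac1G\lesssim R^2 .$$

**Two-point lower bounds.** Take $\tilde\mu=1/2$ and $\alpha_j=\beta_j=(1+d_j)/2$, with $d_j>0$ chosen so that $w_j=2s/(m-2)$. Then $d_j^2\le1/2$, $S_3=2s$ and $S_1\le6s$.

When $Gs\ge1$, apply Theorem 2 at $\mu=1/2$ and at $\mu=1/4$. Its alternatives lie in $\Theta(s)$, and the two applications yield

$$\mathcal R^2\gtrsim\min\{1,\ R_0^2+1/(G+Ns^3)\}.$$

This proves the lower bound in (ii) and supplies the term $R_0^2$ in (iii).

For (i), compare the parameter above at $\mu=1/4$ with the one obtained by setting $\mu=3/4$ and replacing every $d_j$ by $-d_j$. Instances without gold labels have the same law under both. The gold instances contribute KL divergence $O(Gs)$. Le Cam's bound gives (i).

**The remaining term in (iii).** We use the erasure comparison of Polyanskiy and Wu [20]. Keep $\tilde\mu=1/2$ and the numbers $d_j$ above. Draw independent uniform signs $\xi_j$, and set $\alpha_j=\beta_j=(1+\xi_jd_j)/2$. All these parameters lie in $\Theta(s)$. Let $P_+$ and $P_-$ be the laws of the data, averaged over the signs, when $\mu=1/2+\varepsilon$ and $\mu=1/2-\varepsilon$, where $\varepsilon\le1/4$.

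Write $y_i=2Y_i-1$ for the instances of both rounds. When labeler $j$ scores instance $i$, the signed score $2Z_{ij}-1$ is the output of a binary symmetric channel with input $y_i\xi_j$ and correlation $d_j$. Two sign variables with means $a,a'$ have KL divergence

$$k(a,a')=\int_{a'}^a\frac{a-y}{1-y^2}\,dy .$$

A change of variables shows that $k(d_ja,d_ja')\le d_j^2k(a,a')$.

Let $\pi$ be the assignment probability of the pair $(i,j)$. For any two input laws, the observation on this pair retains at most a fraction $\pi d_j^2$ of their KL divergence. An erasure channel that reveals $y_i\xi_j$ with probability $\pi d_j^2$ retains exactly that fraction. Condition on all other observations, including the gold labels, and apply the chain rule. It follows that replacing this one channel by the erasure channel cannot decrease the total divergence. Replacing the channels one at a time bounds $\mathrm{KL}(P_+\|P_-)$ by the divergence in the full erasure experiment.

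In that experiment, the revealed pairs form a random bipartite graph between instances and labelers. Its law is the same under both hypotheses. Its edges are independent, and by Assumption 3 each has probability at most $p_*=6s/(cm)$. Given the graph, the observations in different components are independent. There are two kinds of component.

- A component without a gold instance contributes zero divergence. Flipping all its signs $y_i$ and $\xi_j$ preserves its observations and exchanges the two hypotheses.
- In a component with a gold instance, the observations are functions of its signs. The laws of these signs differ only at current instances. Each current instance therefore contributes at most $k(2\varepsilon,-2\varepsilon)\le16\varepsilon^2$.

Fix a current instance and a gold instance. There are at most $m^\ell(2N)^{\ell-1}$ paths between them through $\ell$ labelers, and each is present with probability at most $p_*^{2\ell}$. For $C$ large, the hypothesis $Ns^2\le m/C$ gives $2Nmp_*^2\le1/2$. The two instances are thus connected with probability at most

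$$\sum_{\ell\ge1}m^\ell(2N)^{\ell-1}p_*^{2\ell}\le2mp_*^2 .$$

Summing over the $nG$ such pairs gives

$$\mathrm{KL}(P_+\|P_-)\le32\,\varepsilon^2nGmp_*^2\lesssim\varepsilon^2\,\frac{nGs^2}m .$$

Choose $\varepsilon^2$ to be a sufficiently small multiple of $\min\{1,m/(nGs^2)\}$. Then $\mathrm{TV}(P_+,P_-)\le\delta$, and Le Cam's bound for the two mixtures gives $\mathcal R\ge\varepsilon$. ∎

## Appendix B: Comparison with Existing Literature

The closest result is Theorem 1 of Ruan et al. [1], whose two-round model and estimand we adopt. Three other lines of work are relevant.

**Calibration with gold labels.** Correcting a prevalence by estimated error rates goes back to Rogan and Gladen [3]. Vaz et al. [4] give nearly minimax ratio estimators under a separation condition. Chen et al. [5] derive efficient estimators for an LLM judge when the calibration and test samples come from one population. Castelli and Cover [6] observed that labels are needed only to name the classes once a mixture has been identified. This anticipates the qualitative content of the third row of Table 2. Formula (1) quantifies how gold and silver labels substitute for one another across two rounds, including when identification from silver labels is weak or absent.

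**Latent class models and moments.** Identification from two tests in two populations is due to Hui and Walter [7]. Hanada and Futami [8] obtain root-sample-size rates for this design, and for fixed pools of three or more labelers, under separation and interiority conditions. The rank-one moment identities in Table 1 appear in Parisi et al. [9] and Jaffe et al. [10]. The latter estimate a class proportion at the root-sample-size rate for fixed classifiers. Dividing labelers into three groups is due to Zhang et al. [11], and Bonald and Combes [12] use the ratio of covariances that appears in Lemma 2.

Abraham et al. [13] obtain sharp rates near nonidentifiability for two-state hidden Markov models, using moment reparametrization and a preliminary separating direction. We also borrow test inversion under weak identification [14], medians of means over a net [15], and the idea of bounding divergences by moment differences, as in [16]. To our knowledge, the rate (1) and its pointwise optimality with constants independent of $m$ are new.

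**Large pools.** Phase transitions for recovering individual labels from a crowd were studied by Karger et al. [17] and by Schmidt and Zdeborová [18]. Kong and Valiant [19] show, in other models, that a scalar can be estimated before the underlying parameter vector can be learned. The information-percolation method is due to Polyanskiy and Wu [20] and to Abbe and Boix [21]. Theorem 3 applies it to opposite shifts of the current mean, so that only instances connected to gold carry information. We know of no earlier derivation of the resulting term $m/(nGs^2)$ or of an estimator attaining it.
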